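# A note on Enclosing Ellipsoids of Ellipsoids: Lower Bounds in the Augmented Real Number Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of precision in computing the Minimum Volume Enclosing Ellipsoid (MVEE) of $n\ge d(d+3)/2$ ellipsoids in $\mathbb R^d$, $d\ge2$. We work in the augmented real number model, where a root of a polynomial of degree $x$ costs $x$ steps, and we require the ellipsoid to be output explicitly.

Every exact algorithm must extract a root of degree at least $T_d$, the number of smooth quadrics tangent to $d(d+3)/2$ general quadrics. Here $T_2=3264$, $T_3=666{,}841{,}088$ and $T_d=d^{(1+o(1))d^2}$. Roots of degree $d^{(1+o(1))d^2}$ also suffice. Even for balls, degree $d^{d(d+3)/2}$ is necessary. For fixed $d$, a $(1+\epsilon)$-approximation using roots of degree below $T_d$ takes $\Omega(n+\log\log\frac1\epsilon)$ steps, and square roots suffice to attain this in expectation. The main step shows that the problems of quadrics tangent to general quadrics, and to general spheres, have full symmetric Galois group.

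## 1 Introduction

Let $\mathcal S=\{E_1,\dots,E_n\}$ be a set of full-dimensional ellipsoids in $\mathbb R^d$, $d\ge2$, each given in the form
$$E_{Q,c}=\{z:(z-c)^TQ(z-c)\le1\}.$$
A $(1+\epsilon)$-approximation to $\mathrm{MVEE}(\mathcal S)$ is an enclosing ellipsoid with at most $1+\epsilon$ times its volume. Throughout, $m=d+1$ and $N=d(d+3)/2$.

Jambawalikar and Kumar [11], building on [15], compute such an approximation in time $\mathcal O(\frac{d^2}{\epsilon}(nd^\omega+d^3))$, where $\omega$ is the matrix multiplication exponent. Yıldırım [23] obtained a similar result. To find furthest points on ellipsoids, [11] augments the real number model with exact polynomial roots, at a cost linear in the degree. It also suggests that the exact algorithms for points could be adapted to ellipsoids with running time $\mathcal O(d^{O(d)}n)$. We ask how far the factor $1/\epsilon$ can be reduced in this model, and what it costs to remove it.

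In our version of the model, arithmetic operations, sign tests and coin flips cost one step. Any real constants, even ones depending on $d,n,\epsilon$, may be used as operands. A *root of degree $x$* is a specified real root of a nonzero polynomial given by $x+1$ coefficients, and it costs $x$ steps. We allow all roots, whereas [11] allows only those that can be approximated quickly, so our lower bounds apply there too. An algorithm must output $Q$ and $c$, and must be correct on every run.

For $n\ge N$ we prove the following.

* An exact algorithm needs a root of degree at least $T_d=d^{(1+o(1))d^2}$. For balls it needs degree at least $d^N$. Thus the running time $\mathcal O(d^{O(d)}n)$ is impossible for exact output, even for balls.
* Expected time $d^{O(d^2)}n$ suffices for the exact problem. It can also be solved with roots of degree $d^{(1+o(1))d^2}$.
* For fixed $d$, if the permitted degree is anywhere from $2$ to $T_d-1$, the optimal expected time for a $(1+\epsilon)$-approximation is $\Theta(n+\log\log\frac1\epsilon)$.

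These are results about high precision. They do not limit improvements to [11] for large $\epsilon$.

Galois theory was applied to geometric optimization by Bajaj [1], and to lower bounds on the degrees of roots by Bannister et al. [2]. Algebraic degrees of generic semidefinite programs are computed in [18]. A $\log\log\frac1\epsilon$ lower bound is known for approximating square roots without a root instruction [6]. The numbers $T_2$ and $T_3$ are due to Chasles and Schubert [21, 5]. The closest earlier result is Harris's theorem that the 3264 conics tangent to five conics have Galois group $S_{3264}$ [10]. We follow his strategy of finding a transposition in a 2-transitive group (see [22]). We know of no earlier treatment of this group in higher dimensions or for spheres.

Section 2 relates the MVEE to tangent quadrics. Section 3 counts them and finds their Galois group. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 lists open problems.

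## 2 MVEE and Tangent Quadrics

### 2.1 Formulation

A nonzero complex symmetric $m\times m$ matrix $A$, taken up to scale, defines the quadric $A(x):=x^TAx=0$ in $\mathbb P^d$. We lift $z\in\mathbb C^d$ to $\hat z=(z,1)$. Let $U$ be the $N$-dimensional variety of nonsingular quadrics. Let $U_0\subset U$ be the open subset where the leading $d\times d$ block has distinct nonzero eigenvalues. A *sphere* is a quadric $|z-c|^2-\rho$ with $\rho\ne0$, where $|z|^2=\sum z_i^2$.

We treat two families of inputs together. The symbol $\mathcal F$ denotes either $U$ or the family of spheres, and $p=\dim\mathcal F\ge3$. Let $\Delta(A,B)$ be the discriminant of $\det(B-\lambda A)$ in $\lambda$. A *solution* for $(B_1,\dots,B_N)\in\mathcal F^N$ is an $X\in U_0$ with
$$\Delta(X,B_1)=\dots=\Delta(X,B_N)=0. \tag{1}$$
It is *simple* if these equations have independent differentials in $X$.

"General" means outside a proper algebraic subset. We call $N$ points of $X\in U$ *independent* if the only quadric through them is $X$. Since $X$ is irreducible, any one point together with $N-1$ general points is independent.

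We repeatedly use the following principle.

$(*)$ Let $V\to W$ be a morphism to an irreducible variety, with all fibres of dimension at most $r$ and with general fibre irreducible or empty. Suppose that $V\ne\emptyset$ and that every component of $V$ has dimension at least $\dim W+r$. Then $V$ is irreducible of that dimension and dominates $W$.

Indeed, each component must dominate $W$ and fill the general fibre. In our applications, the lower bound on dimensions comes from counting equations.

### 2.2 Contact of Two Quadrics

A *contact point* of $A,B\in U$ is a point $x\in A\cap B$ with $Ax$ parallel to $Bx$. The pair has *contact of order $k\ge1$* if $\det(B-\lambda A)$ has a root $\lambda_0$ of multiplicity $k+1$, its other roots are simple, and $\ker(B-\lambda_0A)$ is a line $\mathbb Cx$. Near such a pair, Weierstrass preparation gives
$$\det(B-\lambda A)=\text{unit}\cdot(\sigma^{k+1}+u_{k-1}\sigma^{k-1}+\dots+u_0). \tag{2}$$
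Here $\lambda-\sigma$ and the $u_j$ are analytic functions of $(A,B)$. Up to a unit, $\Delta$ is the discriminant of the last factor. Put $Z(B)=\{A\in U:\Delta(A,B)=0\}$.

**Lemma 1** *Let $A,B\in U$.*

(a) *$\Delta(A,B)=0$ if and only if $A$ and $B$ have a contact point.*

(b) *At a contact of order $k$, the differentials $du_0,\dots,du_{k-1}$ are independent when $A$ alone varies. Moreover, $du_0$ is a nonzero multiple of $\dot B(x)-\lambda_0\dot A(x)$.*

(c) *$Z(B)$ is an irreducible hypersurface and determines $B$. Its general member has contact of order 1 with $B$ at a general point of $B$.*

*Proof.* (a) If the kernel at a root is $\mathbb Cx$, the adjugate is a nonzero multiple of $xx^T$. By Jacobi's formula, the root is then multiple exactly when $A(x)=0$. If the kernel is larger, the root is multiple and the kernel contains a point of $A$.

(b) Differentiating (2) at $\lambda_0$ and using Jacobi's formula gives $du_0$. The matrix $C=B^{-1}A$ has minimal polynomial of degree $m$, so the symmetric matrices $C^{j-1}B^{-1}$, $1\le j\le m$, are independent. Hence so are the forms $d\operatorname{tr}C^j=j\operatorname{tr}(C^{j-1}B^{-1}\dot A)$. Thus the map from $A$ to the characteristic polynomial of $C$ is a submersion, and the $du_j$ are independent.

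(c) For $x\in B$, the condition $Ax\in\mathbb CBx$ is linear of codimension $d$. As $B$ is irreducible, the pairs $(x,A)$ form an irreducible variety. It maps onto both $B$ and $Z(B)$.

Contact of order 1 is an open condition in $Z(B)$, and it occurs. To see this, choose coordinates with $B=I$ and take $A=(I_2+vv^T)\oplus\operatorname{diag}(2,\dots,d)$, where $v=(1,\sqrt{-1})$. At a contact of order 1, the tangent hyperplane to $Z(B)$ is $\dot A(x)=0$, which determines $x$. These points are dense in $B$. □

For spheres we use a secular equation like that of [11]. A complex rigid motion brings any $X\in U_0$ to the form $\sum z_i^2/a_i-1$, with distinct nonzero $a_i$.

**Lemma 2** *Let $\chi$ be a monic polynomial of degree $m$ that does not vanish at $0,a_1,\dots,a_d$. There is a sphere $B$ with $\det(B-\lambda X)$ proportional to $\chi(\lambda)$. The kernel at a root $\tau$ is spanned by a vector $\hat z$ with*
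$$z_i^2=\frac{a_i\,\chi(a_i)}{(a_i-\tau)^2\prod_{j\ne i}(a_i-a_j)}. \tag{3}$$
*All choices of signs of the $z_i$ occur.*

*Proof.* For $B=|z-c|^2-\rho$, a Schur complement gives
$$\det(B-\lambda X)=\prod_i\Big(1-\frac\lambda{a_i}\Big)\Big(\lambda+|c|^2-\rho+\sum_i\frac{a_ic_i^2}{\lambda-a_i}\Big).$$
Match the last factor with the partial fraction expansion of $\chi(\lambda)/\prod_i(\lambda-a_i)$. This determines the $c_i^2$ and $\rho$, and $\rho\neq0$ because $\chi(0)\ne0$. The kernel vector has $z_i=a_ic_i/(a_i-\tau)$. □

For $X\in U_0$, let $\mathcal F_X=Z(X)\cap\mathcal F$.

**Lemma 3** *$\mathcal F_X$ is an irreducible hypersurface of $\mathcal F$ and determines $X\in U_0$. Its general member has contact of order 1 with $X$ at a general point of $X$.*

*Proof.* Only spheres remain to be treated. A contact point at infinity would give an eigenvector $u$ of $\operatorname{diag}(1/a_i)$ with $|u|^2=0$, and there is none. The spheres with contact at a finite point $x\in X$ have the form
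$$|z-x|^2+\mu\,\nabla X(x)\cdot(z-x).$$
So $\mathcal F_X$ is irreducible and its contact points are dense in $X$. Lemma 2 shows that $\mathcal F_X\ne\mathcal F$ and that order 1 occurs. At such a sphere, the tangent hyperplane to $\mathcal F_X$ consists of the affine functions $\dot B$ vanishing at $x$, which again determines $x$. □

### 2.3 The Hard Inputs

**Lemma 4 (John [12])** *The MVEE is unique. The unit ball is the MVEE of a compact subset of it if and only if $M_0=\operatorname{diag}(\frac1d,\dots,\frac1d,1)$ is a nonnegative combination of matrices $\hat z\hat z^T$, with $z$ a unit vector in that subset. At most $N$ terms are needed.*

That $N$ contact points are typical for convex bodies is due to Gruber [9]. We need a version for our inputs.

**Lemma 5** *There is an open set of $N$-tuples of ellipsoids, containing a tuple of balls, on which the boundary of the MVEE is a solution of (1).*

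*Proof.* The matrices $\hat z\hat z^T$ for real unit vectors $z$ span a space of dimension $N$, and $M_0$ is their average. So $M_0$ is interior, in this space, to the cone generated by finitely many of them. Perturb these so that no $N-1$ of them have $M_0$ in their span. Carathéodory's theorem now gives $N$ points that satisfy John's condition, while no proper subset does.

Map the unit ball linearly onto an ellipsoid $E$ with distinct semi-axes. At each of the $N$ image points, place a small ball inside $E$ that touches $\partial E$ only there. By Lemma 4, their MVEE is $E$, and deleting any ball lowers the optimal volume.

The MVEE depends continuously on the input, by uniqueness and compactness. So for nearby tuples of ellipsoids it still has distinct semi-axes, and deleting any member still lowers its volume. By Lemma 4, every member then touches its boundary. Touching from inside gives a contact point. □

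## 3 The Galois Group

### 3.1 The Number of Solutions

Let $\mathcal I\subset U_0\times\mathcal F^N$ be the variety defined by (1). Its fibre over $X$ is $\mathcal F_X^N$, so by $(*)$ it is irreducible of dimension $Np$. At a general point of $\mathcal I$ the contacts have order 1 and the contact points are independent. By Lemma 1(b), $X$ is then simple.

Hence a general input has a constant number $T(\mathcal F)$ of solutions, all simple. Put $T_d=T(U)$. This is the classical number of tangent quadrics, since $N$ general conditions exclude the $(N-1)$-dimensional set $U\setminus U_0$.

**Theorem 1** *For both families, $T(\mathcal F)\ge d^N$. Moreover,*
$$T_d\ \ge\ \frac{4^{N-d}\,N!}{3N^{2d}}\ =\ d^{(1+o(1))d^2}.$$

*Proof.* Fix $X\in U_0$ and apply Lemma 2 with $\chi=(\lambda-\tau)^{m}$. This gives spheres having contact of order $d$ with $X$, at points satisfying $z_i^2=\beta_i(a_i-\tau)^{d-1}$. The constants $\beta_i$ are nonzero, and $\tau$ and the signs are free.

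Suppose a quadric contains all these points. By sign symmetry it has the form $\sum\alpha_iz_i^2+\alpha_0$. The $d$ polynomials $(a_i-\tau)^{d-1}$ are linearly independent, so $\alpha_0$ determines the $\alpha_i$, and the quadric is $X$. We can therefore choose $N$ of these spheres with independent contact points $x_1,\dots,x_N$.

For $k=d$, the discriminant in (2) is weighted homogeneous of weight $d(d+1)$, where $u_j$ has weight $d+1-j$. It contains $u_0^d$, and its other monomials have degree above $d$. So the initial forms of (1) at $X$ are nonzero multiples of $\dot X(x_j)^d$. Thus $X$ is an isolated solution of multiplicity $d^N$. A general small perturbation of the input within $\mathcal F$ splits it into $d^N$ simple solutions.

Now let $\mathcal F=U$. Let $V$ be the closure of the image of $X\mapsto[\Delta(X,\cdot)]$ in the projective space of forms in $B$. The map is injective on $U$, hence birational onto $V$. Evaluation at $B$ defines a hyperplane, and no point lies on all these hyperplanes. So $N$ general ones avoid any given subvariety of dimension below $N$. It follows that $T_d=\deg V$.

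We bound this degree through representations, in the spirit of [13]. The coordinate ring of $V$ is generated by the polynomials $\Delta(\cdot,B)$, whose span is invariant under $\mathrm{SL}_m$. Let $D_j$ be the leading principal minors of $X$, with $D_0=1$.

Use Schubert's degeneration $B=\operatorname{diag}(\eta^d,\dots,\eta,1)$ with $\eta\to0$ (compare [5, Proposition 2.2]). For general $X$, the roots of $\det(X-\lambda B)$ are asymptotic to $\eta^{j-m}D_j/D_{j-1}$, $1\le j\le m$. Hence the lowest coefficient of $\Delta$ in $\eta$ is proportional to $(D_1\cdots D_d)^2$.

The degree $k$ part of the ring thus contains $(D_1\cdots D_d)^{2k}$. This is a highest weight vector whose weight is $4k$ times the sum of the fundamental weights. By Weyl's formula it generates a module of dimension $(4k+1)^{d(d+1)/2}=(4k+1)^{N-d}$.

By Chardin [7], the Hilbert function of an irreducible projective variety $V$ of dimension $N$ is at most $\deg V\cdot\binom{k+N}{N}$. Take $k=N^2$ and use $\binom{N^2+N}{N}\le3N^{2N}/N!$. □

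### 3.2 Pairs of Solutions

**Lemma 6** *For general $B,B'\in\mathcal F$, the variety $Z(B)\cap Z(B')$ is irreducible or empty.*

*Proof.* Every component has dimension at least $N-2$. A member $A$ has contact points $x\in B$ and $y\in B'$, so $Ax=\alpha Bx$ and $Ay=\beta B'y$. For $x\ne y$, the image of the linear map $A\mapsto(Ax,Ay)$ is the hyperplane $\{(v,w):y^Tv=x^Tw\}$. The only constraint on $(\alpha,\beta)$ is therefore
$$\alpha\,x^TBy=\beta\,x^TB'y. \tag{4}$$

*Case I: $x\ne y$ and (4) is nontrivial.* The possible $A$ form an open subset of a projective space of dimension $N-2d$. The triples $(x,y,A)$ form an open subset of a projective bundle over an open subset of $B\times B'$. This case contributes at most one irreducible set.

*Case II: $x\ne y$ and $x^TBy=x^TB'y=0$.* We claim that such pairs have dimension at most $2d-4$. For $d=2$ they come from the finitely many common tangent lines.

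Let $d\ge3$. For each $x$, the point $y$ lies on the hyperplane section $x^TB'y=0$ of $B'$, of dimension $d-2$. This proves the bound for pairs with $x\in B\cap B'$. If $x\notin B'$, the section is irreducible and spans its hyperplane, and $x^TBy=0$ is a different hyperplane. These pairs have dimension at most $(d-1)+(d-3)$, proving the claim.

Each pair allows dimension at most $N-2d+1$ for $A$. The total is at most $N-3$.

*Case III: $x=y$.* Then $x$ is a contact point of $B$ and $B'$. General quadrics have none. For general spheres with centres $c,c'$, the contact points are the points $(u,0)$ with $|u|^2=(c-c')\cdot u=0$. They have dimension $d-3$, and do not exist if $d=2$. The total is at most $(d-3)+(N-d)=N-3$.

Only Case I can supply a component. □

**Lemma 7** *For general $X,Y\in U_0$, the variety $\mathcal F_X\cap\mathcal F_Y$ is irreducible of dimension $p-2$. Its general member has contact of order 1 with $Y$ at a general point of $Y$.*

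*Proof.* Let
$$V_1=\{(X,Y,B):B\in\mathcal F_X\cap\mathcal F_Y\},\qquad V_2=\{(X,Y,B,B'):B,B'\in\mathcal F_X\cap\mathcal F_Y\}.$$
Projecting to $B$, $(*)$ shows that $V_1$ is irreducible of dimension $2N+p-2$. By Lemma 3, its fibres over pairs $X\ne Y$ have dimension at most $p-2$. So it dominates $U_0^2$.

The components of $V_2$ have dimension at least $2N+2p-4$. The locus $B=B'$ is smaller, because $p\ge3$. Over pairs $B\ne B'$, Lemmas 1(c) and 6 allow us to apply $(*)$. Hence $V_2$ is irreducible.

If the general fibre of $V_1\to U_0^2$ were reducible, pairs in the same component and pairs in different components would give distinct components of $V_2$. This proves the first assertion.

Fix a general $Y$ and a general $y\in Y$. Since $p>d$, a positive-dimensional family of $B\in\mathcal F$ has contact of order 1 with $Y$ at $y$. The hypersurfaces $Z(B)$ are distinct, so their union contains a general $X$. Thus the open part of $V_1$ where $Y$ and $B$ have contact of order 1 dominates the variety of triples $(X,Y,y)$. This gives the second assertion. □

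### 3.3 Monodromy

The Galois group of (1) is the group of permutations of the solutions obtained by moving a general input along loops [10].

**Theorem 2** *For $d\ge2$ and both families, the Galois group of (1) is $S_{T(\mathcal F)}$. Every nonconstant regular function on $U_0$ takes distinct values on the solutions of a general input.*

*Proof.* Consider the tuples $(X,Y,B_1,\dots,B_N)$ in which $X\ne Y$ are both solutions. The fibre over $(X,Y)$ is $(\mathcal F_X\cap\mathcal F_Y)^N$. By Lemma 7 and $(*)$, these tuples form an irreducible variety of dimension $Np$ that dominates $U_0^2$. Irreducibility makes the group 2-transitive. Dominance gives the second assertion.

It remains to find a transposition. By Lemma 1(b), the pairs in $U_0\times\mathcal F$ with contact of order 2 form a smooth variety of codimension 2, all of whose components dominate $\mathcal F$. By Lemma 2, some component $K$ also dominates $U_0$. The variety
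$$\mathcal J=\{(X,B_1,\dots,B_N)\in\mathcal I:(X,B_N)\in K\}$$
is irreducible of dimension $Np-1$, by $(*)$. We prove three facts about its general point.

*(i) The solution $X$ is double, and $\mathcal I$ is locally irreducible there.* The first $N-1$ contacts have order 1 at general points, so all $N$ contact points are independent. The first $N-1$ equations therefore define a smooth curve through $X$, on which the function $u_0$ of the last contact has a simple zero. The last equation is $4u_1^3+27u_0^2=0$, which vanishes to order two on this curve.

Now let the input vary as well. Each of the first $N-1$ equations has nonzero derivative in its own $B_i$. So they define a manifold on which $(u_0,u_1)$ is a submersion. Locally, $\mathcal I$ is the product of a cusp and a manifold.

*(ii) Every other solution $Y$ is simple.* Let
$$L=\{(X,Y,B_N):(X,B_N)\in K,\ Y\in Z(B_N)\cap U_0,\ Y\ne X\}.$$
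It is irreducible of dimension $2N+p-3$. At its general point, $Y$ and $B_N$ have contact of order 1. It dominates $U_0^2$, because for general $X$ the quadric $B_N$ moves in dimension $p-2\ge1$, and the hypersurfaces $Z(B_N)$ are distinct.

Over a general point of $L$, take $B_1,\dots,B_{N-1}$ general in $\mathcal F_X\cap\mathcal F_Y$. By Lemma 7, all contacts with $Y$ have order 1 and their points are independent, so $Y$ is simple. Over every point of $L$, the choices have dimension at most $(N-1)(p-2)$. Hence the tuples with $Y$ not simple have dimension less than
$$2N+p-3+(N-1)(p-2)=Np-1.$$
They do not dominate $\mathcal J$.

*(iii) No solution leaves $U_0$ as the input approaches this one.* Take the closure of the graph of $Y\mapsto[\Delta(Y,\cdot)|_{\mathcal F}]$, $Y\in U_0$, in the product of $\mathbb P^N$ and a projective space of forms. Its boundary has dimension at most $N-1$. Each boundary point carries a form $W$ that is nonzero on $\mathcal F$. By compactness, escaping solutions would give a boundary point with $W(B_i)=0$ for all $i$.

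By Lemma 3, each $W$ vanishes on $\mathcal F_X$ for only finitely many $X$. All such $X$ together have dimension at most $N-1$, so we may discard them. Since $K$ dominates $\mathcal F$, the condition $W(B_N)=0$ is proper on $K$. The remaining tuples, counted with their boundary points, have dimension at most
$$(N-1)+(N+p-3)+(N-1)(p-2)=Np-2.$$
They do not dominate $\mathcal J$ either.

Over a small neighbourhood of our input, $\mathcal I$ therefore consists of one irreducible double cover and sheets that map isomorphically. Some loop in this neighbourhood exchanges two solutions and fixes the rest. A 2-transitive group containing a transposition is symmetric. □

## 4 Extension to Approximate Algorithms

Theorem 2 obstructs exact formulas. To handle approximation, we make the topological argument for unsolvability (see [14]) quantitative.

**Lemma 8** *Let $f$ be real analytic on an interval and algebraic, with $T\ge5$ branches and monodromy group $S_T$. Fix a program with one input $s$, and consider only runs whose roots have degree less than $T$.*

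(a) *For all but countably many $s$, no such run computes $f(s)$.*

(b) *For each $t\ge1$ there is an $s_0$ in the interval such that every number computed from $s_0$ within $t$ steps differs from $f(s_0)$ by at least $\exp(-C2^{\kappa t})$.*

*Here $\kappa$ is an absolute constant and $C$ depends only on $f$ and the interval.*

*Proof.* The first $t$ steps follow one of at most $3^t$ paths. Execute each path formally in the algebraic closure of $\mathbb C(s)$. Allow every choice at each root instruction, and stop at an undefined operation. There are at most $2^t$ choices per path. This gives at most $t6^t$ *formal values*, each of degree at most $2^t$ over $\mathbb C(s)$. The set of formal values is closed under conjugation.

Each formal value lies in a tower of extensions of degree less than $T$. In the tower of Galois closures, the group of each step embeds in a product of copies of $S_{T-1}$. So the monodromy group of a formal value has all composition factors of order at most $(T-1)!$. This property passes to subgroups and quotients. Since $A_T$ is simple and larger, we obtain:

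$(\dagger)$ No subgroup of the monodromy group of a formal value maps onto $S_T$.

*The exceptional set.* The *height* of an algebraic function is its number of poles divided by that of $s$, on any compact Riemann surface carrying both. The height of a sum, product or quotient is at most the sum of the heights of the operands. By comparing pole orders, the height of a root is at most the sum of the heights of the coefficients. Hence formal values have height at most $2^t$.

Let $P(s,y)$ be the product of the distinct irreducible polynomials of the formal values, of $s$, of $0$ and of $f$. The degree in $s$ of each factor is its degree in $y$ times the height of its roots. Let $\Sigma$ be the set of zeros of the leading coefficient and the discriminant of $P$ in $y$. There is a bound $R=\mathcal O_f(2^{O(t)})$, which we take to be an integer, such that:

* $|\Sigma|<R$;
* for every formal value $g$, the function $f-g$ takes no value more than $R$ times on the Riemann surface of $\mathbb C(s,f,g)$.

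For the second point, note that $f-g$ is nonconstant by $(\dagger)$.

Off $\Sigma$, the roots of $P$ are locally holomorphic and have distinct values. In particular, a formal value vanishes at such a point only if it is identically zero. By induction along a run, every number computed from $s\notin\Sigma$ is the value of a formal value at $s$. By $(\dagger)$ it differs from $f(s)$. Taking the union over $t$ proves (a).

*Loops.* Fix an interior point $s_*$ where the branches of $f$ are finite and distinct. Fix finitely many loops at $s_*$ that generate the monodromy of $f$. Take them to be polygons with horizontal and vertical edges, beginning and ending vertically.

There is a $\delta>0$, independent of the program and of $t$, such that shifting the supporting lines by at most $\delta$ does not change the induced permutations. The base point moves along the real axis with its vertical line. We choose $\delta$ so that it stays in the interval and the branches there differ by at least $\delta$.

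Shift each line to distance at least $r=\delta/R$ from $\Sigma$. Call the resulting base point $s_0$.

Let $g$ be a formal value, viewed as a germ at $s_0$. The free group on our loops acts on the branches of $f$ and on those of $g$. If the stabilizer of $g$ fixed $f$, then the kernel of the action on the orbit of $g$ would fix every branch of $f$. This contradicts $(\dagger)$.

The stabilizer of $g$ has index at most $2^t$. By Schreier's lemma it is generated by words of length less than $2^{t+1}$. So some closed path $\gamma$ of length $\mathcal O_f(2^t)$ returns $g$ to itself and carries $f$ to another branch $\tilde f$. The path stays at distance at least $r$ from $\Sigma$.

*The error along $\gamma$.* Continue $h=f-g$ along $\gamma$. On every disc of radius $r$ centred on $\gamma$, it is holomorphic and has no zero. By Bloch's theorem, the image of $\log h$ contains a disc of radius $r|h'/h|/72$, with $h'/h$ evaluated at the centre. If this radius exceeded $\pi R$, then $h$ would take some value $R+1$ times. Hence $|h'/h|\le72\pi R/r$ on $\gamma$. Integrating gives
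$$|\tilde f(s_0)-g(s_0)|\le\exp\big(72\pi R^2\,\mathrm{length}(\gamma)/\delta\big)\,|f(s_0)-g(s_0)|.$$
Since $|\tilde f(s_0)-f(s_0)|\ge\delta$, part (b) follows. □

We can now prove the main result.

**Theorem 3** *Let $d\ge2$ and $n\ge N$. Put $T=T_d$ if the inputs are ellipsoids, and $T=d^N$ if they are restricted to balls.*

(a) *Every algorithm that outputs $\mathrm{MVEE}(\mathcal S)$ exactly has an input on which every run extracts a root of degree at least $T$.*

(b) *For $0<\epsilon\le1/16$, every $(1+\epsilon)$-approximation algorithm has an input on which every run either extracts such a root or takes at least $\kappa'\log\log\frac1\epsilon-C_d$ steps. Here $\kappa'>0$ is absolute and $C_d$ depends only on $d$.*

*In particular, the running time is at least $T$ in (a), and at least $\min\{T,\ \kappa'\log\log\frac1\epsilon-C_d\}$ in (b).*

*Proof.* The input coordinates of $N$ ellipsoids, or of $N$ balls, identify $\mathcal F^N$ birationally with an affine space. Zariski's theorem states that the fundamental group of a hypersurface complement is generated by loops in a general line [16]. Real lines meeting the open set of Lemma 5 are Zariski dense among all lines. So we can choose one, with parameter $s$, over which the monodromy is still $S_{T(\mathcal F)}$.

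The function $\det Q$ is regular and nonconstant on $U_0$. By Theorem 2, we may also assume that it separates the solutions at a general point of the line. Let $f(s)$ be its value at the MVEE. By Lemma 5 and continuity, on a small compact interval $f$ is a branch of an algebraic function with monodromy $S_{T(\mathcal F)}$. Theorem 1 gives $T(\mathcal F)\ge T\ge32$.

If $n>N$, add fixed small balls that lie inside $E_1$ throughout the interval.

Consider the program that forms the input from $s$, runs the algorithm, and computes $\det Q$ from its output. The overhead is $\mathcal O_d(1)$ steps. An exact algorithm produces $f(s)$. An approximate one produces a number in $[f(s)/(1+\epsilon)^2,\,f(s)]$, so its error is at most $2\epsilon\max f$. Both claims now follow from Lemma 8. □

**Remark:** These degree bounds cannot come from point sets. For $\mathcal O(d^2)$ lifted points $q_i$, the optimality conditions of the lifted problem in [15] are
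$$M\sum_i w_i^2q_iq_i^T=I,\qquad q_i^TMq_i+s_i^2=1,\qquad w_is_i=0.$$
Summing squares gives one equation of degree six in $\mathcal O(d^2)$ unknowns. Lemma 9(a) below then finds $M$ in time $2^{O(d^2)}$. Balls require $2^{\Omega(d^2\log d)}$.

## 5 Matching Algorithms

The upper bounds combine standard tools. By Tarski's theorem, a first-order statement of size $\mathcal O_d(1)$ about real numbers already computed can be decided in $\mathcal O_d(1)$ steps without roots. We call this a *Tarski test*.

**Lemma 9 (Renegar [19, 20])** *The following tasks need no root instructions.*

(a) *Consider a conjunction of $s$ polynomial conditions of degree at most $\nu\geq2$, in one free variable and $k$ existentially quantified variables. An equivalent quantifier-free formula, with size and degrees $(s\nu)^{O(k)}$, can be computed in $(s\nu)^{O(k)}$ steps.*

(b) *Consider a first-order formula of fixed size and degree, with a unique solution of norm at most $r$. In $\mathcal O(\log\log(3+r/\eta))$ steps one can compute a list of points, one of which is within $\eta$ of that solution.*

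**Theorem 4** *For any $n$ full-dimensional ellipsoids in $\mathbb R^d$, one can compute:*

(a) *the exact MVEE in expected time $d^{O(d^2)}n$;*

(b) *the exact MVEE in expected time $\mathcal O_d(n)$, using roots of degree at most $(12m^2+1)^N=d^{(1+o(1))d^2}$;*

(c) *a $(1+\epsilon)$-approximation, for $0<\epsilon\le1/16$, in expected time $\mathcal O_d(n+\log\log\frac1\epsilon)$, using only square roots.*

*Proof.* By Lemma 4, the problem is LP-type of combinatorial dimension at most $N$. The algorithms of [8, 17] find a *basis*, a subset of at most $N$ ellipsoids with the same MVEE. They use an expected $N^{O(N)}n$ operations, including comparisons of optimal volumes for subsets of size at most $N+1$. For (b) and (c), these comparisons are Tarski tests. It remains to treat at most $N+1$ ellipsoids.

Write $y=(Q,c)\in\mathbb R^N$. Let $X(y)$ be the matrix of $(z-c)^TQ(z-c)-1$, and let $B_i$ be the corresponding matrix for $E_i$. By the S-lemma [4],
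$$E_i\subseteq E_{Q,c}\iff\exists\,\tau_i\ge0:\ \tau_iB_i-X(y)\succeq0. \tag{5}$$
A symmetric matrix is positive semidefinite exactly when the sum of its principal minors of each order is nonnegative. In (5) these sums have degree at most $3m$ in $y$ and at most $m$ in $\tau_i$.

(a) Apply Lemma 9(a) to the conditions (5), $Q\succeq0$ and $\det Q=v$, with $v$ free. There are $\mathcal O(d^2)$ variables and $\mathcal O(d^3)$ conditions of degree $\mathcal O(d)$. The largest feasible $v$ is a root of a nonzero polynomial in the resulting formula, so we find it by trying all these roots. Fix this $v$ and repeat with each coordinate of $y$ free. The total cost is $d^{O(d^2)}$.

(b) Eliminate each $\tau_i$ from (5) by the projection step of cylindrical decomposition [3, Chapter 5]. This gives finitely many polynomials in $y$ such that (5) has constant truth value on every connected set where their signs are constant. They are coefficients and subresultant determinants of order at most $2m$, so they have degree at most $6m^2$.

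Find by Tarski tests those that vanish at the optimum $y^*$, and let $G$ be the sum of their squares. Real algebraic sets are locally connected, so all points of $\{G=0\}$ near $y^*$ are feasible. Thus $y^*$ is a strict local minimizer of $-\det Q$ on this set. Put $\nu=12m^2+1$ and
$$\Phi_\eta(y)=-\det Q+G(y)/\eta+\eta\sum_j y_j^{\nu+1}.$$
As $\eta\downarrow0$, minimizers $y(\eta)$ of $\Phi_\eta$ on a small closed ball about $y^*$ converge to $y^*$. So they are eventually critical points.

The critical equations express each $y_j^\nu$ through monomials of lower total degree. Hence the quotient ring has a basis of $\nu^N$ monomials. Multiplication by $y_j$ has a monic characteristic polynomial of degree $\nu^N$ that vanishes at $y_j(\eta)$. Its coefficients are Laurent polynomials in $\eta$, computable in $\mathcal O_d(1)$ steps.

Collect the terms with the lowest power of $\eta$. They form a nonzero polynomial of degree at most $\nu^N$ that vanishes at $y_j^*$. A Tarski test selects the correct root.

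(c) Translate the basis so that one centre is $0$. Use a Cholesky factorization to change coordinates so that
$$\sum_i(Q_i^{-1}+c_ic_i^T)=I.$$
The ellipsoids now lie in the ball of radius 2, and their union has width at least $(2N)^{-1/2}$ in every direction. Therefore $\|Q^*\|$, $\|(Q^*)^{-1}\|$ and $\|c^*\|$ are $\mathcal O_d(1)$.

Lemma 9(b) and Tarski tests give $(Q,c)$ within $\eta$ of $y^*$. For small $\eta$, multiplying $Q$ by a suitable factor $1-\mathcal O_d(\eta)$ gives an ellipsoid that contains the MVEE and has $1+\mathcal O_d(\eta)$ times its volume. Take $\eta$ to be a small multiple of $\epsilon$, and undo the change of coordinates. □

Theorems 3(a) and 4(b) give $T_d\le(12m^2+1)^N$. With Theorem 1, both $T_d$ and the least degree of roots that permits exact computation are $d^{(1+o(1))d^2}$. Every correct algorithm must also read all $n$ ellipsoids. So Theorems 3(b) and 4(c) give the bound $\Theta(n+\log\log\frac1\epsilon)$ for fixed $d$ and any permitted degree from $2$ to $T_d-1$.

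## 6 Future Work

For balls, the necessary degree lies between $d^{(1/2+o(1))d^2}$ and $d^{(1+o(1))d^2}$, and we do not know the correct exponent. Our proof lets the radii vary, so it does not cover congruent balls. In the plane, optimal ellipses touching fewer than five inputs might need a degree larger than 3264. Finally, the constants in Theorems 3(b) and 4(c) depend on $d$. It would be interesting to know whether time $\mathrm{poly}(n,d)\log\log\frac1\epsilon$ is possible.

## References

[1] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3:177–191, 1988.

[2] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich. The Galois complexity of graph drawing. arXiv:1408.1422, 2014.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

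[5] T. Brysiewicz, C. Fevola, and B. Sturmfels. Tangent quadrics in real 3-space. arXiv:2010.10879, 2020.

[6] N. H. Bshouty, Y. Mansour, B. Schieber, and P. Tiwari. A tight bound for approximating the square root. *Inform. Process. Lett.*, 63, 1997.

[7] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France*, 117:305–318, 1989.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[9] P. M. Gruber. Minimal ellipsoids and their duals. *Rend. Circ. Mat. Palermo*, 37:35–64, 1988.

[10] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46:685–724, 1979.

[11] S. Jambawalikar and P. Kumar. A note on approximate minimum volume enclosing ellipsoid of ellipsoids. In *Proc. ICCSA*, 2008.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

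[13] B. Ya. Kazarnovskii. Newton polyhedra and the Bezout formula for matrix-valued functions of finite-dimensional representations. *Funct. Anal. Appl.*, 21, 1987.

[14] A. Khovanskii. *Topological Galois Theory*. Springer, 2014.

[15] P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.*, 126:1–21, 2005.

[16] K. Lamotke. The topology of complex projective varieties after S. Lefschetz. *Topology*, 20:15–51, 1981.

[17] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[18] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.*, 122:379–405, 2010.

[19] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symbolic Comput.*, 13:255–352, 1992.

[20] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 21:1008–1025, 1992.

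[21] H. Schubert. *Kalkül der abzählenden Geometrie*. Teubner, 1879.

[22] F. Sottile and T. Yahl. Galois groups in enumerative geometry and applications. arXiv:2108.07905, 2021.

[23] E. A. Yıldırım. On the minimum volume covering ellipsoid of ellipsoids. *SIAM J. Optim.*, 17:621–641, 2006.
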